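# Exemplar Selection with Fewer Matrix-Vector Products than Exemplars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exemplar selection summarizes $n$ data-points by $k$ of them, chosen to maximize the total similarity of the points to their closest exemplars. For large problems, Malioutov, Kumar and Yen proposed to access the similarity matrix through matrix-vector products. Their guarantee needs order $n$ products in general, and order $k^2$ when the data form $k$ tight, balanced clusters. We show that for normalized inner-product similarities, of any rank and with no cluster structure, $\tilde O(\sqrt k/\epsilon)$ products suffice to find in polynomial time a set of value at least $(1-1/e)\mathrm{OPT}-\epsilon n$. We prove that this is optimal up to logarithmic factors for $k^{-1/2}\le\epsilon\le 1/40$ and $n\ge100k$. For positive semidefinite similarities we obtain the smaller bound $\tilde O(k^{1/3}/\epsilon^{4/3})$. Thus, for large $k$, good exemplars can be found with far fewer products than it takes to fetch their columns.

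## 1 Introduction

The exemplar objective is monotone and submodular, so the greedy algorithm attains a $1-1/e$ approximation [18]. The obstacle at large scale is the $n\times n$ similarity matrix $S$. It is often too large to form, although multiplying it by a vector is cheap. This happens, for instance, for cosine similarities of sparse high-dimensional features.

The work closest to ours is that of Malioutov, Kumar and Yen [15]. Their algorithm LRGR estimates marginal gains by multiplying $S$ by $r$ sampled sign-patterns in each greedy step. They prove a ratio of $1-1/e-e^{-kr/n}$. As for stochastic greedy [17], a loss of $\epsilon$ then takes $n\ln(1/\epsilon)$ products. Their Theorem 4.1 assumes that the data form $K$ tight clusters, and bounds the additive error of each step. For balanced clusters it uses order $K$ products per step.

Several other ways of shrinking the problem are known. Evaluating the objective on a random sample of rows is a standard device [2]. It gives additive error $\epsilon n$ from $O(k\log n/\epsilon^2)$ rows, at one product per row. Nearest-neighbor sparsification [14] and importance sampling of rows [20] first need information about the large entries of $S$. The coverage sketches of [3, 6] concern set systems, and the framework of [6] for general sketchable objectives uses $k$ sketches of accuracy $\epsilon/k$. We know of no earlier guarantee for real-valued similarities that uses fewer than $k$ products.

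We show that for normalized similarities the right number of products is $\tilde\Theta(\sqrt k/\epsilon)$ (Theorems 4.1 and 4.2), and that kernel matrices need fewer still. Under the cluster assumption of [15] itself, we halve the error in their theorem while using $O(\min\{K,\log n\})$ products in total (Proposition 4.1).

The algorithm recovers many rows of $S$ coarsely and a few rows accurately, and combines them as in multilevel Monte Carlo [9]. The resulting estimates are not the marginal gains of a submodular function, and their errors could add up over $k$ greedy steps. We avoid this by drawing all exemplars from one learned distribution. In random order, a data-point changes its best exemplar only $O(\log k)$ times on average, and only these changes contribute to the error. The learning rule adapts the non-oblivious weighting of [7] and its use in online learning [12].

To recover rows we deflate and then sketch, as in Hutch++ [16], with a volume argument in the style of [5]. For kernels we use Nyström preconditioning [8] and iterative matrix square roots [19]. The lower bound follows the practice of hiding information in a rotation-invariant random matrix [4]. We use a matrix-variate $t$ distribution, for which the likelihood of any adaptive transcript is explicit.

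Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 contains the guarantees and the lower bound.

## 2 Background: exemplar selection from matrix-vector products

Let $S\in[-1,1]^{n\times n}$ and $1\le k\le n$. For $A\subseteq[n]$ put
$$z_i(A)=\max\{0,\max_{j\in A}S_{ij}\},\qquad f(A)=\sum_i z_i(A),$$
with $z_i(\varnothing)=0$. For nonnegative $S$ this is the objective of [15]. The marginal gain of $j$ is
$$\Delta(j|A)=\sum_i h_i(j|A),\qquad h_i(j|A)=[S_{ij}-z_i(A)]_+ .$$
Let $A^*$ be an optimal set of size $k$ and $\mathrm{OPT}=f(A^*)$. Write $\alpha_k=1-(1-1/k)^k>1-1/e$ and $H_k=\sum_{t\le k}1/t$.

A *product* is a query $x\mapsto Sx$ or $x\mapsto S^Tx$. Queries may be adaptive, and arithmetic is exact. The letter $C$ denotes sufficiently large absolute constants, and $\tilde O$ hides powers of $\log(n/\epsilon)$. "With high probability" (w.h.p.) means with failure probability at most $n^{-c}$, for a constant $c$ as large as we wish.

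We use three classes of matrices.

- A matrix is *normalized* if it equals $UV^T$, where all rows of $U$ and $V$ have Euclidean norm at most 1. The inner dimension is arbitrary.
- $S$ is *$\sigma$-normalized* if $S=UV^T+E$, where $UV^T$ is normalized and each column of $E$ has squared norm at most $\sigma^2n$. Every $S$ is 1-normalized.
- A *normalized kernel* is a positive semidefinite matrix with diagonal entries at most 1. It is normalized with $U=V$.

The algorithm knows $\sigma$, but not $U$, $V$ or $E$. We rely on three standard results.

**Sketches [13].** A *sketch of accuracy* $\xi\le1$ is a matrix $G$ with $r=\lceil C\xi^{-2}\log n\rceil$ rows and independent $N(0,1/r)$ entries. For any fixed family of $\mathrm{poly}(n)$ pairs $x,y$, w.h.p. $|\langle Gx,Gy\rangle-\langle x,y\rangle|\le\xi\|x\|\|y\|$.

**Range finder [11, Cor. 10.9].** Let $B$ be $m\times m$ and $4\le q\le m/2$. Let $\Omega$ be a standard Gaussian $m\times2q$ matrix, and let $\Pi$ project on the range of $B\Omega$. Then $\|(I-\Pi)B\|\le C\|B\|_F/\sqrt q$ with probability at least $1-6e^{-q}$.

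**Multiplicative weights [1].** Let $g_1,\dots,g_T\in[0,R]^n$ and $0<\beta\le1/2$. Let $p_1$ be uniform and $p_{s+1}(j)\propto p_s(j)(1+\beta g_s(j)/R)$. Then for every $j$,
$$\sum_s\langle p_s,g_s\rangle\ge(1-\beta)\sum_s g_s(j)-\frac{R\ln n}{\beta}.\tag{1}$$

## 3 Exemplar selection with multilevel gain estimates

### 3.1 Estimating positive column sums

Set $\Lambda=Ck\ln n$ and $\xi=\epsilon/(64H_k(1+\log_2n))$. Let $m_\ell=n2^{-\ell}$. Let $L$ be the largest integer with $m_L\ge\Lambda$, or $L=0$ if $n<\Lambda$. Level $\ell$ has precision $\eta_\ell=\xi2^{(L-\ell)/2}$. Since $m_L<2\Lambda$,
$$m_\ell\le2\Lambda\eta_\ell^2/\xi^2.\tag{2}$$

**Algorithm 1** Multilevel row recovery

1. Set $I_0=[n]$. For $\ell=0,\dots,L$, perform steps 2 and 3.
2. Compute $\hat S^\ell$ with $|\hat S^\ell_{ij}-S_{ij}|\le\eta_\ell$ for all $i\in I_\ell$ and $j\in[n]$. If $\eta_\ell\ge1$ take $\hat S^\ell=0$. Otherwise use Lemma 4.4 or Lemma 4.5.
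3. Form $I_{\ell+1}$ by keeping each element of $I_\ell$ independently with probability $1/2$.

Given approximations $x^\ell\in\mathbb R^{I_\ell}$ of a vector $x\in\mathbb R^n$, we set $x^{-1}=0$ and estimate $\sum_ix_i$ by
$$\mathrm{Est}=\sum_{\ell=0}^L2^\ell\sum_{i\in I_\ell}(x_i^\ell-x_i^{\ell-1}).\tag{3}$$
Let $z_i^\ell(A)$ be $z_i(A)$ computed from $\hat S^\ell$. Starting from $h_i^{-1}=0$, define
$$h_i^\ell(j|A)=\max\{h_i^{\ell-1}(j|A),\ \hat S^\ell_{ij}-z_i^\ell(A)-2\eta_\ell\}.$$
When step 2 succeeds, these satisfy
$$0\le h_i^{\ell-1}\le h_i^\ell\le h_i\le h_i^\ell+4\eta_\ell.\tag{4}$$
Let $\hat f(A)$ and $\hat\Delta(j|A)$ be the estimates (3) formed from $z^\ell(A)$ and $h^\ell(j|A)$. By (4), every term of $\hat\Delta$ is nonnegative.

### 3.2 Selecting the exemplars

The second stage makes no products. Put $w_t=(1-1/k)^{k-1-t}$ for $0\le t<k$, so that $\sum_tw_t=k\alpha_k$.

**Algorithm 2** Selection from a learned distribution

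1. Set $\beta=\epsilon/8$, $R=2kn$ and $T=\lceil128k\ln n/\epsilon^2\rceil$. Let $p_1$ be uniform on $[n]$.
2. For $s=1,\dots,T$, draw $t$ uniformly from $\{0,\dots,k-1\}$, and let $A$ consist of $t$ independent draws from $p_s$. Set $g_s(j)=kw_t\hat\Delta(j|A)$ for all $j$, and obtain $p_{s+1}$ by multiplicative weights.
3. Draw $s$ uniformly from $[T]$, and form a candidate set from $k$ independent draws from $p_s$.
4. Repeat steps 1–3 independently $\lceil C\log n/\epsilon\rceil$ times. Return the candidate with the largest $\hat f$.

## 4 Theoretical analysis

We first analyze the algorithms assuming only that step 2 of Algorithm 1 succeeds w.h.p. We then implement that step and obtain the main theorem. Finally we treat clustered data and prove the lower bound.

### 4.1 Guarantees for any row recovery method

A *test* is a fixed vector $x$, together with approximations $x^\ell$ that are determined before $I_{\ell+1}$ is drawn. We require $|x_i-x_i^\ell|\le4H_k\eta_\ell$ on $I_\ell$ whenever levels $0,\dots,\ell$ succeed.

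**Lemma 4.1.** *For any fixed family of at most $n^{5k}$ tests, w.h.p. all of them satisfy $|\mathrm{Est}-\sum_ix_i|\le\epsilon n/8$.*

*Proof.* Let $B=4H_k$ and $r^\ell=x-x^\ell$. For $i\in I_\ell$, let $\chi_i^\ell=1$ if $i\in I_{\ell+1}$, and $\chi_i^\ell=-1$ otherwise. Regrouping (3) gives
$$\mathrm{Est}-\sum_ix_i=\sum_{\ell<L}2^\ell\sum_{i\in I_\ell}\chi_i^\ell r_i^\ell-2^L\sum_{i\in I_L}r_i^L.$$
By Chernoff's bound, w.h.p. $|I_\ell|\le2m_\ell$ for all $\ell\le L$. The last term is then at most $2B\xi n$ in absolute value.

For $\ell<L$, condition on everything before $I_{\ell+1}$ is drawn. The $\chi_i^\ell$ are independent uniform signs. By Hoeffding's inequality, except with probability $2e^{-\Lambda}$, the $\ell$-th term is in absolute value at most
$$2^\ell B\eta_\ell\sqrt{4\Lambda m_\ell}=2B\xi n\sqrt{\Lambda/m_L}\le2B\xi n.$$
Take a union bound over tests and levels. The total error is at most $2B(L+1)\xi n\le\epsilon n/8$. □

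Parts (b) and (c) of the next lemma each involve $k$ estimated gains, yet they incur the error only once.

**Lemma 4.2.** *W.h.p. the following hold simultaneously for all $|A|\le k$, all $j$, and all distributions $p$ on $[n]$.*

*(a) $|\hat f(A)-f(A)|\le\epsilon n/8$ and $|\hat\Delta(j|A)-\Delta(j|A)|\le\epsilon n/8$.*

*(b) $\sum_{o\in A^*}\hat\Delta(o|A)\ge\mathrm{OPT}-f(A)-\epsilon n/8$.*

*(c) If $a_1,\dots,a_k$ are independent draws from $p$ and $A_t=\{a_1,\dots,a_t\}$, then*
$$\mathbf E\sum_{t<k}w_t\hat\Delta(a_{t+1}|A_t)\le\mathbf E\sum_{t<k}w_t\Delta(a_{t+1}|A_t)+\epsilon n/8.$$

*Proof.* For (a), use the tests $z(A)$ and $h(j|A)$.

For (b), let $o(i)\in A^*$ maximize $S_{io}$. Use the test $x_i=h_i(o(i)|A)$ with $x_i^\ell=h_i^\ell(o(i)|A)$. We have $x_i\ge z_i(A^*)-z_i(A)$, so $\sum_ix_i\ge\mathrm{OPT}-f(A)$. The estimate of this test is a sub-sum of the nonnegative terms that make up $\sum_{o\in A^*}\hat\Delta(o|A)$.

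For (c), fix a sequence $a\in[n]^k$. For a uniform permutation $\pi$ of $[k]$, let
$$x_i=\mathbf E_\pi\sum_{t<k}w_t\,h_i\big(a_{\pi(t+1)}\,\big|\,\{a_{\pi(1)},\dots,a_{\pi(t)}\}\big).$$
Define $x_i^\ell$ in the same way from $h_i^\ell$. By (4), each difference $h_i-h_i^\ell$ lies in $[0,4\eta_\ell]$, and it vanishes when $h_i=0$. For the $t$-th term to have $h_i>0$, the element in position $t+1$ must be strictly more similar to $i$ than all earlier ones. This has probability at most $1/(t+1)$. Hence $0\le x_i-x_i^\ell\le4H_k\eta_\ell$, and $x$ is a test.

Since (3) is linear, Lemma 4.1 gives the inequality in (c) for a random ordering of each fixed sequence. Independent draws are exchangeable, so averaging over sequences gives (c) for every $p$.

In all we used at most $(n+3)(n+1)^k\le n^{5k}$ tests. □

**Lemma 4.3.** *Given the conclusions of Lemma 4.2, Algorithm 2 returns w.h.p. a set with $f(A)\ge\alpha_k\mathrm{OPT}-\epsilon n$.*

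*Proof.* For a distribution $p$, let $\phi_t=\mathbf Ef(A_t)$ with $A_t$ as in (c), and put
$$Y=\frac1k\sum_{t<k}w_t(\mathrm{OPT}-\phi_t)\in[0,n].$$
The sum $\sum_tw_t(\phi_{t+1}-(1-1/k)\phi_t)$ telescopes to $\phi_k$. Therefore
$$\sum_{t<k}w_t(\phi_{t+1}-\phi_t)=\phi_k-\alpha_k\mathrm{OPT}+Y.$$
Conditionally on $p_s=p$, parts (c) and (b) give
$$\mathbf E\langle p,g_s\rangle\le\phi_k-\alpha_k\mathrm{OPT}+Y+\frac{\epsilon n}8,\qquad \mathbf E\,\frac1k\sum_{o\in A^*}g_s(o)\ge Y-\frac{\epsilon n}8.$$
By (a), $g_s\in[0,R]^n$. Average (1) over $j\in A^*$, divide by $T$, and take expectations. The terms in $Y$ cancel up to $\beta n$, so a candidate from step 3 satisfies
$$\mathbf Ef(A)\ge\alpha_k\mathrm{OPT}-\frac{\epsilon n}4-\beta n-\frac{2kn\ln n}{\beta T}\ge\alpha_k\mathrm{OPT}-\frac{\epsilon n}2.$$
Since $0\le f\le n$, the candidate has value at least $\alpha_k\mathrm{OPT}-3\epsilon n/4$ with probability at least $\epsilon/4$. W.h.p. some repetition achieves this. By (a), choosing according to $\hat f$ loses at most another $\epsilon n/4$. □

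### 4.2 Guarantees for normalized similarity matrices

Fix a set of $m$ rows of $S$, and let $M$ be the corresponding $m\times n$ submatrix, with columns $M_j$. A product with $M$ or $M^T$ costs one product with $S$. In particular, $m$ products read $M$ exactly, and we do this whenever it is cheaper than the procedures below. Let $0<\eta<1$.

**Lemma 4.4.** *Suppose $M=XV^T+E$, where $XV^T$ is normalized and each column of $E$ has squared norm at most $\zeta$. Then $\tilde O(\sqrt m/\eta+\zeta/\eta^2)$ products suffice to recover w.h.p. every entry of $M$ within $\eta$.*

*Proof.* Let $q=\lceil\sqrt m/\eta\rceil$. We may assume $q<m$. Put $\rho=2m/q+2\zeta\ge2$.

We maintain an orthogonal projector $P$, initially zero. In each round, compute $G(I-P)M$ for a fresh sketch $G$ of accuracy $1/2$. If some column of the result has squared norm above $3\rho$, fetch that column of $M$ and add it to the range of $P$. Otherwise stop. W.h.p. each fetched column has squared distance more than $2\rho$ from the span of the earlier ones, and at the end $\|(I-P)M_j\|^2\le6\rho$ for all $j$.

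We bound the number $t\le m$ of fetched columns. Suppose $t>q$, and let $s_1\ge\dots\ge s_t$ be the singular values of the matrix they form. Gram–Schmidt gives $\prod_is_i^2\ge(2\rho)^t$.

Let $\Pi$ project on the top $q$ left singular vectors of $X$. Since $\|X\|_F^2\le m$, we have $\|(I-\Pi)X\|^2\le m/q$. Hence $\|(I-\Pi)M_j\|^2\le\rho$ for all $j$, and so $\sum_{i>q}s_i^2\le t\rho$. Also $s_1^2\le m^2$. By the AM–GM inequality,
$$(2\rho)^t\le m^{2q}\Big(\frac{t\rho}{t-q}\Big)^{t-q}\le(em^2)^q\rho^{t-q}.$$
Thus $t=O(q\log m)$.

Now compute $PM$ using $t$ products. Draw a fresh sketch $G$ of accuracy $\eta/\sqrt{6\rho}$, and output $PM+G^TG(I-P)M$. The sketch guarantee for the pairs $e_i$, $(I-P)M_j$ bounds each entry error by $\eta$. The sketch has $\tilde O(\rho/\eta^2)$ rows, and $\rho/\eta^2\le2q+2\zeta/\eta^2$. □

**Lemma 4.5.** *If $S$ is a normalized kernel, then $\tilde O(m^{1/3}/\eta^{4/3})$ products suffice to recover w.h.p. every entry of $M$ within $\eta$.*

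*Proof.* Let $q=\lceil m^{1/3}\eta^{-4/3}+C\log n\rceil$. We may assume $2q<m$. Write $S=UU^T$, and let $X$ consist of the chosen rows of $U$. Then $M_j=Xu_j$ with $\|u_j\|\le1$. The matrix $K=XX^T$ is a principal submatrix of $S$, so applying it costs one product.

For a standard Gaussian $m\times2q$ matrix $\Omega$, compute $\hat K=K\Omega(\Omega^TK\Omega)^+\Omega^TK$. This equals $K^{1/2}\Pi K^{1/2}$, where $\Pi$ projects on the range of $K^{1/2}\Omega$. Since $\operatorname{tr}K\le m$, the range finder bound gives w.h.p.
$$0\preceq K-\hat K\preceq(Cm/q)I.$$
Put $N=\hat K+I$, which is known explicitly, and $B=N^{-1/2}(K+I)N^{-1/2}$. The spectrum of $B$ lies in $[1,\kappa]$ with $\kappa=1+Cm/q$. Define
$$x_i=B^{1/2}N^{1/2}e_i,\qquad y_j=B^{-1/2}N^{-1/2}M_j.$$
Then $\langle x_i,y_j\rangle=M_{ij}$, and
$$\|x_i\|^2=K_{ii}+1\le2,\qquad\|y_j\|^2=u_j^TX^T(XX^T+I)^{-1}Xu_j\le1.$$
For a sketch $G$ of accuracy $\eta/4$, w.h.p. every $\langle Gx_i,Gy_j\rangle$ is therefore within $\eta/2$ of $M_{ij}$.

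All these numbers can be computed from $GB^{1/2}$ and $GB^{-1/2}$, with one more product per row of $G$. The functions $t^{\pm1/2}$ are analytic and $O(\sqrt\kappa)$ in modulus inside the ellipse through $1/2$ with foci $1$ and $\kappa$. Chebyshev truncation thus approximates them on $[1,\kappa]$ within $\delta$ by polynomials of degree $O(\sqrt\kappa\log(\kappa/\delta))$ [21, Thm. 8.2]. Use these polynomials with $\delta=\eta n^{-C}$. All other factors have norm $\mathrm{poly}(n)$ w.h.p., so this adds at most $\eta/2$ to each entry error.

The number of products is $\tilde O(q+\eta^{-2}\sqrt{m/q})=\tilde O(m^{1/3}\eta^{-4/3})$. □

**Theorem 4.1.** *Let $0<\epsilon<1$. Algorithm 1 can be implemented with*

- *$\tilde O(\sqrt k/\epsilon+k\sigma^2/\epsilon^2)$ products if $S$ is $\sigma$-normalized, and in particular $\tilde O(\sqrt k/\epsilon)$ products if $S$ is normalized;*
- *$\tilde O(k^{1/3}/\epsilon^{4/3})$ products if $S$ is a normalized kernel.*

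*W.h.p. the following then hold, with no further products.*

*(i) Algorithm 2 returns at most $k$ exemplars with $f(A)\ge\alpha_k\mathrm{OPT}-\epsilon n$. Apart from the products, the two algorithms use $\tilde O(nk^2/\epsilon^5)$ arithmetic operations.*

*(ii) Simultaneously for all $|A|\le k$, the column $\hat j$ maximizing $\hat\Delta(j|A)$ satisfies $\Delta(\hat j|A)\ge\max_j\Delta(j|A)-\epsilon n$.*

*(iii) Any set of size $k$ maximizing $\hat f$ has value at least $\mathrm{OPT}-\epsilon n$.*

*Proof.* Consider a level with $\eta_\ell<1$, and let $m=|I_\ell|\le2m_\ell$. Since $E_{ij}^2\le4$, Chernoff's bound shows that w.h.p. Lemma 4.4 applies with $\zeta=2\sigma^2m_\ell+C\log n$. We may always read the rows instead, and
$$\min\{m,\ C\log n/\eta_\ell^2\}\le\sqrt{Cm\log n}/\eta_\ell.$$
By (2), the cost of the level is therefore
$$\tilde O\big(\sqrt{m_\ell}/\eta_\ell+\sigma^2m_\ell/\eta_\ell^2\big)=\tilde O\big(\sqrt\Lambda/\xi+\sigma^2\Lambda/\xi^2\big).$$
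For a kernel, Lemma 4.5 and (2) give the cost $\tilde O(\Lambda^{1/3}\xi^{-2/3}\eta_\ell^{-2/3})$, which is $\tilde O(\Lambda^{1/3}\xi^{-4/3})$. There are $O(\log n)$ levels.

The guarantee in (i) is Lemma 4.3. Parts (ii) and (iii) follow from Lemma 4.2(a).

For the arithmetic, only levels with $\eta_\ell<1$ contribute to (3). By (2) they contain $\bar m=\tilde O(\min\{n,k/\epsilon^2\})$ rows. Recovering them takes $\tilde O(n\bar m^2)$ operations. Algorithm 2 performs $\tilde O(k/\epsilon^3)$ rounds of $O(n\bar m)$ operations each. □

If it is known that $\mathrm{OPT}\ge\lambda n$, running with accuracy $\lambda\epsilon$ makes the guarantee multiplicative. One common similarity always has this property.

**Corollary 4.1.** *Let $S_{ij}=(1+\langle u_i,u_j\rangle)/2$ for unit vectors $u_i$ in any dimension. Then a $(1-1/e-\epsilon)$-approximation can be found w.h.p. in polynomial time with $\tilde O(k^{1/3}/\epsilon^{4/3})$ products.*

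*Proof.* $S$ is a normalized kernel. Its average column sum is $n/2+\|\sum_iu_i\|^2/(2n)$, so $\mathrm{OPT}\ge n/2$. □

### 4.3 Guarantees for clustered data

Theorem 4.1 of [15] concerns $K$ disjoint clusters with sizes in $[n_-,n_+]$. As in its proof, similarities lie in $[0,1]$. Within a cluster they are at least $\kappa$, and across clusters they lie in $[c-\delta/2,c+\delta/2]$. The parameters satisfy
$$n_+(1-\kappa)<n_-\kappa/4,\qquad n\delta<n_-\kappa/4,\qquad c+\delta/2<\kappa/2.\tag{5}$$
The conclusion is that each of the first $K$ greedy steps has additive error at most $2n\delta$.

Conditions (5) imply $\kappa>4/5$ and
$$n_+(1-\kappa)^2+n\delta^2<n_-/8.\tag{6}$$
The matrix with entries 1 within clusters and $[c]_+$ across them is a normalized kernel. By (6), $S$ is therefore $\sigma$-normalized with $\sigma^2\le1/(8K)$. So our hypothesis relaxes the cluster assumption. The clustered case is in fact much easier than the general one.

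**Proposition 4.1.** *Under (5), with $n_-$ known, the first $K$ greedy steps can be performed w.h.p. with additive error at most $n\delta$ each, using $O(\min\{K,\log n\})$ products in total.*

*Proof.* One product gives all column sums. Call a cluster *free* if it contains no chosen exemplar. In each step, choose the column with the largest sum among the free clusters. The first step is exact.

In a later step, by (5), a column outside the free clusters gains at most $n_+(1-\kappa)+n\delta<n_-\kappa/2$. A column in a free cluster gains more than $n_-\kappa/2$. So the best column lies in a free cluster.

Let $j$ lie in a free cluster. If the cluster of $i$ is free, then $h_i(j|A)-S_{ij}\in[-z_i,-z_i+\delta]$. Otherwise $h_i(j|A)-S_{ij}\in[-c-\delta/2,-c+\delta/2]$. Thus $\Delta(j|A)-\sum_iS_{ij}$ lies in an interval of length $n\delta$ that does not depend on $j$. This proves the error bound.

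It remains to identify the cluster of each chosen exemplar. One way is to fetch its column and threshold at $1/2$, for $K$ products in total. Alternatively, by (6), two columns from the same cluster have squared distance below $n_-/8$. Columns from different clusters have squared distance at least $2n_-(\kappa/2)^2>0.32\,n_-$. A single sketch $GS$ of accuracy $1/4$ separates the two cases w.h.p. at the threshold $n_-/5$. □

### 4.4 A matching lower bound

**Theorem 4.2.** *There is a constant $c>0$ with the following property. Let $k\ge2$, $n\ge100k$ and $0<\epsilon\le1/40$. Suppose a randomized adaptive algorithm makes at most $q$ products, and for every nonnegative normalized $S$ returns at most $k$ exemplars with $\mathbf Ef(A)\ge\mathrm{OPT}/2-\epsilon n$. Then*
$$q\ge c\,\min\Big\{\frac{k}{\log k},\ \frac{\sqrt k}{\epsilon\log^2k}\Big\}.$$

We hide good exemplars in a noise matrix. Let $b=100k$, and let $\nu\ge C\log k$ be an integer. Let $\Sigma$ be a standard $k\times k$ Wishart matrix with $\nu+k-1$ degrees of freedom, and let $G$ be an independent standard Gaussian $k\times b$ matrix. Put $Z=\Sigma^{-1/2}G$. We use these classical facts [10, Ch. 3–4]:

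- $Z$ has density proportional to $\det(I+ZZ^T)^{-(\nu+k+b-1)/2}$.
- Each $1/(\Sigma^{-1})_{ii}$ is $\chi^2_\nu$-distributed.
- A principal submatrix $\Sigma'$ of order $k-r$ has $\mathbf E\operatorname{tr}\Sigma'^{-1}=(k-r)/(\nu+r-2)$.

**Lemma 4.6.** *With probability at least $0.9$, we have $\max_{ij}|Z_{ij}|\le C\sqrt{\log k/\nu}$, and $Z/\Gamma$ is normalized for $\Gamma=C\log^2k$.*

*Proof.* Given $\Sigma$, the entry $Z_{ij}$ is $N(0,(\Sigma^{-1})_{ii})$. Gaussian and $\chi^2$ tail bounds give the first claim with probability $0.99$.

Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $\Sigma^{-1}$. Interlacing with $r=\lfloor l/2\rfloor$ gives $\mu_l\le\operatorname{tr}\Sigma'^{-1}/\lceil l/2\rceil$. Hence $\mathbf E\mu_l\le4k/l^2$, and $\mathbf E\operatorname{tr}\Sigma^{-1/2}\le2\sqrt kH_k$. With probability $0.99$ we thus have $\operatorname{tr}\Sigma^{-1/2}\le C\sqrt k\log k$.

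The eigenvector matrix of $\Sigma$ can be taken Haar distributed. With probability $0.99$, its squared entries are all $O(\log k/k)$, and the squared entries of $G$ in this eigenbasis are all $O(\log k)$. Now factor $Z=\Sigma^{-1/4}(\Sigma^{-1/4}G)$. Rows of the first factor have squared norm $O(\log k/k)\operatorname{tr}\Sigma^{-1/2}$. Columns of the second have squared norm $O(\log k)\operatorname{tr}\Sigma^{-1/2}$. The product of the two norms is $O(\log^2k)$. □

**Lemma 4.7.** *Fix a $k\times b$ matrix $Y$, a number $\theta>0$, and a deterministic algorithm making at most $q<k$ products. Let $d_{ij}$ be the total variation distance between its transcripts on $Z+Y$ and on $Z+Y+\theta e_ie_j^T$. Then*
$$\frac1{kb}\sum_{i,j}d_{ij}\le\bar\delta+\sqrt{2\bar\delta},\qquad\text{where }\bar\delta=\frac{2\theta^2q(2\nu+3q)}k.$$

*Proof.* Since $Y$ is fixed, we may take $Y=0$. We may also assume that the algorithm makes exactly $q\ge1$ orthonormal queries on each side, because extra queries only increase $d_{ij}$. Collect the left queries in $W$ and the right queries in $X$. Put
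$$M_1=W^TZ,\qquad M_2=(ZX)^T,\qquad M_0=W^TZX,\qquad D_r(\lambda)=\det(\lambda I_q+M_rM_r^T).$$

*The likelihood.* Each query reveals new orthonormal coordinates of the input, chosen as a function of the past. By Fubini's theorem, the density of a transcript is the integral of the input density over the unrevealed block.

Rotate so that $W$ and $X$ consist of the first $q$ coordinate vectors. The unrevealed block is then $Z_{22}$. Let $B=I+M_1^TM_1$, with leading $q\times q$ block $B_{11}=I+M_0^TM_0$ and Schur complement $B/B_{11}$. Completing the square gives $\det(I+Z^TZ)=\det B\cdot\det(H+FF^T)$, where
$$H=I+Z_{21}B_{11}^{-1}Z_{21}^T,\qquad F=(Z_{22}-Z_{21}B_{11}^{-1}B_{12})(B/B_{11})^{-1/2}.$$
At $\lambda=1$ we have $\det B=D_1$, $\det H=D_2/D_0$ and $dZ_{22}=(D_1/D_0)^{(k-q)/2}dF$. Moreover, $\int\det(H+FF^T)^{-a}dF$ is proportional to $(\det H)^{-a+(b-q)/2}$. Integrating and then rescaling, the transcript on input $\sqrt\lambda Z$ has density
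$$p_\lambda=\mathrm{const}\cdot\lambda^{q(\nu+q-1)/2}\,D_1(\lambda)^{-c_1}D_2(\lambda)^{-c_2}D_0(\lambda)^{c_0},\tag{7}$$
where the constant does not depend on $\lambda$, and
$$c_1=\tfrac{\nu+b+q-1}2,\qquad c_2=\tfrac{\nu+k+q-1}2,\qquad c_0=\tfrac{\nu+2q-1}2.$$
All expectations below are under $p_1$.

*A trace bound.* Let $\tau_r=\operatorname{tr}(I_q+M_rM_r^T)^{-1}$. For $x\ge0$,
$$\frac1{2(1+x)}\le\ln\frac{1+x}{1/2+x}\le\ln2.$$
Apply this to the eigenvalues of each $M_rM_r^T$. By (7),
$$\ln(p_{1/2}/p_1)\ge\tfrac12(c_1\tau_1+c_2\tau_2)-\tfrac12q(2\nu+3q).$$
By Jensen's inequality the left side has expectation at most zero. So for every algorithm,
$$\mathbf E[c_1\tau_1+c_2\tau_2]\le q(2\nu+3q).\tag{8}$$

*Shifting one entry.* Fix $i,j$. Let $L_\pm$ be the likelihood ratios of the transcript for the inputs $Z\pm\theta e_ie_j^T$. They are obtained from (7) by shifting each $M_r$ by $\mp\theta uv^T$. Here $(u,v)$ equals $(W^Te_i,e_j)$ for $r=1$, $(X^Te_j,e_i)$ for $r=2$, and $(W^Te_i,X^Te_j)$ for $r=0$.

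Apply the matrix determinant lemma to $\begin{pmatrix}I&M\\-M^T&I\end{pmatrix}$. It shows that a shift of $M$ by $\pm\theta uv^T$ multiplies $\det(I+MM^T)$ by $(1\pm\theta\psi)^2+\theta^2\gamma$, where
$$\psi=u^T(I+MM^T)^{-1}Mv,\qquad\gamma=u^T(I+MM^T)^{-1}u\cdot v^T(I+M^TM)^{-1}v.$$
The geometric mean of these two factors lies between $|1-\theta^2\psi^2|$ and $1+\theta^2(\psi^2+\gamma)$. By (7) and Bernoulli's inequality,
$$\big[1-\sqrt{L_+L_-}\big]_+\le\theta^2\big(c_1(\psi_1^2+\gamma_1)+c_2(\psi_2^2+\gamma_2)+c_0\psi_0^2\big).$$
Let $\delta_{ij}$ be the expectation of the left side.

In each of the three cases, $uu^T$ and $vv^T$ sum to identity matrices over their respective indices. Hence $\sum_{ij}\psi_r^2\le\tau_r\le q$ and $\sum_{ij}\gamma_r\le b\tau_r$. Together with (8) this gives
$$\sum_{ij}\delta_{ij}\le\theta^2(b+2)q(2\nu+3q)\le kb\,\bar\delta.$$
Finally, $\mathbf EL_\pm=1$, so the Cauchy–Schwarz inequality gives
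$$d_{ij}=\mathbf E[1-L_+]_+\le\delta_{ij}+\mathbf E\sqrt{L_+}\,\big|\sqrt{L_-}-\sqrt{L_+}\big|\le\delta_{ij}+\sqrt{2\delta_{ij}}.$$
Average over $i,j$ and use concavity. □

*Proof of Theorem 4.2.* Put $s=16\epsilon$, $\theta=2s\Gamma$ and $\nu=\lceil C(1+\theta^{-2})\log k\rceil$. Choose the last constant so that $|Z_{ij}|\le\theta/100$ on the event $\mathcal G$ of Lemma 4.6.

Independently for each $i\in[k]$, let $\pi(i)=0$ with probability $1/2$, and let $\pi(i)$ be uniform in $[b]$ otherwise. Let $P_{ij}=1$ if $\pi(i)=j$, and $P_{ij}=0$ otherwise. Define
$$S_0=s\Big(P+\frac Z\theta+\frac{\mathbf 1\mathbf 1^T}{100}\Big)=sP+\frac12\cdot\frac Z\Gamma+\frac s{100}\mathbf 1\mathbf 1^T.$$
The matrices $P$ and $\mathbf 1\mathbf 1^T$ are normalized. Normalized matrices form a convex set containing zero, as one sees by concatenating factors. Since $s\le0.4$, on $\mathcal G$ the matrix $S_0$ is normalized, and its entries lie in $sP_{ij}+[0,s/50]$.

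Form $S$ by repeating each row $D=\lfloor n/k\rfloor$ times and padding with zeros. A product with $S$ can be simulated by one product with $Z+\theta P$. Outside $\mathcal G$ we also stop the algorithm after $q$ products and keep at most $k$ exemplars.

Suppose $q$ is below the stated bound. Since $\theta=O(\epsilon\log^2k)$, a small enough $c$ ensures $\bar\delta+\sqrt{2\bar\delta}\le0.01$. Fix the random bits of the algorithm, and let $N$ be the number of rows $i$ with $\pi(i)\in A$.

Compare each pattern having $\pi(i)=j$ with the pattern obtained by resetting $\pi(i)$ to $0$, which is $b$ times as likely. Write $d_{ij}(\pi)$ for the distance in Lemma 4.7 with $Y=\theta P$. Then
$$\Pr[\pi(i)\in A]\le\mathbf E_\pi\,\frac1b\sum_{j\le b}\big(\Pr[j\in A\mid\pi]+d_{ij}(\pi)\big).$$
Summing over $i$ and using $|A|\le k$ gives $\mathbf EN\le k(k/b+0.01)=0.02k$. The same bound holds after averaging over the random bits.

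On $\mathcal G$ we have $f(A)\le Ds(N+k/50)$. Hence $\mathbf E[f(A)\mid\mathcal G]<0.05\,Dsk$.

On the other hand, $\mathcal G$ is independent of $\pi$, and choosing the planted columns shows $\mathbf E[\mathrm{OPT}\mid\mathcal G]\ge Dsk/2$. Since $n\le2Dk$, the assumed guarantee gives
$$\mathbf E[f(A)\mid\mathcal G]\ge Dsk/4-2\epsilon Dk=Dsk/8,$$
a contradiction. □

The same instances show that normalization cannot be weakened to boundedness. Take $\epsilon$ small and divide $S$ by $2s$. The entries remain in $[0,1]$, and reaching $\mathrm{OPT}/2-n/32$ in expectation requires $\Omega(k/\log k)$ products.

## 5 Concluding remarks

For normalized similarities, $n\ge100k$ and $k^{-1/2}\le\epsilon\le1/40$, the greedy ratio with additive error $\epsilon n$ costs $\sqrt k/\epsilon$ products, up to factors polylogarithmic in $n$. Kernel matrices are provably easier, but we have no matching lower bound for their exponent $1/3$.

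Our bounds concern the number of products. The remaining arithmetic is nearly linear in $n$ but quadratic in $k$, and we have not evaluated the method experimentally. Reducing this arithmetic is a natural next step.
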